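\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,amsfonts,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}

\title{Free position of arbitrary finite order for maximal abelian $\ast$-subalgebras of the hyperfinite II$_1$ factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two maximal abelian $\ast$-subalgebras (MASAs) of ${\cal M}_n$ can be in finite free position only when $n\le3$, and two MASAs of the hyperfinite II$_1$ factor ${\cal R}$ are never free. We prove that MASAs of ${\cal R}$ can nevertheless reproduce exactly the free distributions of all polynomials of bounded size. For every $r$, we construct a sequence of unitarily conjugate MASAs of ${\cal R}$ such that every sum of $r$ products of $r$ of their elements, with $r\times r$ matrix coefficients, has the same moments, norm, spectrum and Brown measure as in the free product. The same holds for irreducible subfactors. The algebras necessarily depend on $r$.

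In particular, given $d$ and $r$, the CAR algebra contains $d$ unitaries on which every self-adjoint polynomial of degree at most $r$ has exactly the spectral measure that it has in the regular representation of the free group. The proof is a Newton iteration for the operator-valued $R$-transform, with free semicircular noise as the smoothing operator.
\end{abstract}

\section{Introduction}

We write ${\cal M}_n$ for the algebra of complex $n\times n$ matrices and ${\cal D}_n$ for its diagonal. The CAR algebra ${\cal M}_{2^\infty}$ is the norm closure of $\bigcup_j{\cal M}_{2^j}$, and its weak closure in the tracial representation is the hyperfinite II$_1$ factor ${\cal R}$. Normalized traces are denoted by $\tau$, and $E_{\cal A}$ is the trace-preserving conditional expectation onto ${\cal A}$.

The finite free convolutions of Marcus, Spielman and Srivastava \cite{MSS22} are expected characteristic polynomials of randomly rotated sums and products. Matrices that realize them without averaging are said to be in finite free position \cite{Mar21,ALR25}. Ueda \cite{U26} asked when one unitary $U$ does this for all pairs of elements of ${\cal D}_n$ and $U{\cal D}_nU^*$, and proved that such a $U$ exists only for $n\le3$.

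In the limit, the matrix algebras exhaust ${\cal R}$ and the finite free convolutions are replaced by those of Voiculescu. Here there is a different obstruction. Two free diffuse subalgebras generate an algebra containing a free group factor, whereas every von Neumann subalgebra of ${\cal R}$ is hyperfinite \cite{C76}. So a fixed relative position in ${\cal R}$ cannot give the free answer for every polynomial.

\begin{prob}\label{prob}
For which families of polynomials can two MASAs ${\cal A}$ and $U{\cal A}U^*$ of ${\cal R}$ give exactly the free distribution, simultaneously for all substitutions of elements of the two algebras?
\end{prob}

We show that every family of bounded size is possible. Given von Neumann subalgebras ${\cal A}_1,{\cal A}_2,\dots$ of ${\cal R}$, an {\it expression of size $r$} is a sum
$$
F=\sum_{i=1}^r c_i\otimes a_{i1}a_{i2}\cdots a_{ir}\in{\cal M}_r\otimes{\cal R},
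\qquad c_i\in{\cal M}_r,\quad a_{ij}\in\bigcup_n{\cal A}_n,
$$
where an algebra containing $a_{ij}$ is specified for each $i,j$. Let $F_*$ be the same expression evaluated in the tracial free product of the ${\cal A}_n$. We say that the algebras are in {\it free position of order $r$} if $\tau(F^m)=\tau(F_*^m)$ for every expression $F$ of size $r$ and {\it every} $m\ge1$.

\begin{thm}\label{thm:main}
For every $r\ge1$ there are a MASA ${\cal A}\subset{\cal R}$ and unitaries $U_1,U_2,\ldots\in{\cal M}_{2^\infty}$ such that the algebras ${\cal A}_n=U_n{\cal A}U_n^*$ satisfy the following.
\begin{enumerate}[\rm (1)]
\item They are in free position of order $r$.
\item For every expression $F$ of size $r$ and every $\lambda\in\mathbb C$, the operators $|F-\lambda|$ and $|F_*-\lambda|$ have the same distribution. Hence $F$ and $F_*$ have the same norm, spectrum and Brown measure.
\end{enumerate}
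One may also take ${\cal A}$ to be an irreducible subfactor of ${\cal R}$ instead of a MASA.
\end{thm}

Sums and products, the operations considered in \cite{U26}, are the simplest instances. The theorem also covers commutators, non-normal polynomials and matrix pencils. The dependence of the algebras on $r$ cannot be removed, because free position of all orders is freeness. For group algebras we obtain the following.

\begin{cor}\label{cor:group}
For all $d,r\ge1$ there is a homomorphism $\pi$ from the free group $\mathbb F_d$ to the unitary group of ${\cal M}_{2^\infty}$ with the following property. For every $f\in{\cal M}_r\otimes\mathbb C[\mathbb F_d]$ supported on words of length at most $r$, the operator $\pi(f)$ has the same moments, norm, spectrum and Brown measure as the image of $f$ in the regular representation.
\end{cor}

Both results are derived from a statement about one self-adjoint element.

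\begin{thm}\label{thm:semi}
For every $k\ge1$ there are a MASA ${\cal A}\subset{\cal R}$, a self-adjoint $x\in{\cal M}_{2^\infty}$ and $v>0$ such that
$$
({\rm id}\otimes E_{\cal A})\big[(a+bx)^m\big]=({\rm id}\otimes E_{\cal A})\big[(a+bs)^m\big]
\qquad(a,b\in{\cal M}_k\otimes{\cal A},\ m\ge1),
$$
where $s$ is a centered semicircular element of variance $v$ that is free from ${\cal A}$. One may also take ${\cal A}$ to be an irreducible subfactor.
\end{thm}

The closest earlier results are of two kinds. The strong convergence theorems of Haagerup and Thorbj\o rnsen \cite{HT05}, Male \cite{Mal12}, and Collins and Male \cite{CM14} give matrices on which finitely many polynomials have {\it approximately} the free distributions and norms. Independence up to a bounded word length was studied by Popa \cite{P14} in ultrapowers, and recently by Davis \cite{Dav26}. It prescribes only {\it finitely many moments} of a given polynomial. In Theorem~\ref{thm:main} all moments are exact, and these involve words of unbounded length.

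The proof follows the pattern of a Nash--Moser iteration \cite{Mos66}. We add a small semicircular element to an approximate matrix solution, cancel the error by a much smaller Wick polynomial in this element, and return to matrices by strong convergence. The flexibility of the semicircle law under analytic changes of its $R$-transform was discovered by Bercovici and Voiculescu \cite{BV95}, and our norm estimates use the decomposition behind Haagerup's inequality \cite{Haa79,BS98,RX06}. The main point is that the polynomial functions of a fixed number of $k\times k$ matrices have polynomial growth. This converts Hilbert space bounds on the resolvent into projective tensor bounds, and the latter control the quadratic error of the iteration.

Section~\ref{sec2} collects the identities for $R$-transforms that we need, and Section~\ref{sec3} introduces the norms. Section~\ref{sec4} contains the steps of the iteration. The theorems are proved in Section~\ref{sec5}.


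\section{Operator-valued $R$-transforms}\label{sec2}

Fix $k\ge1$. A tracial $C^*$-algebra is unital and has a faithful tracial state, and inclusions preserve the unit and the trace. All matrix algebras, apart from the coefficient algebra ${\cal M}_k$, have size a power of two. We use ${\cal P}$ for a matrix algebra and ${\cal N}$ for a tracial $C^*$-algebra.

The letter ${\cal C}$ denotes a subalgebra isomorphic to ${\cal D}_n$ (the {\it abelian case}) or to ${\cal M}_n$ (the {\it factor case}), with its standard trace and $n$ a power of two. It has an orthonormal basis of unitaries. Put $d=\dim{\cal C}$ and $E=E_{\cal C}$. Linear maps such as $E$ and $\tau$ act on the second leg of ${\cal M}_k\otimes{\cal N}$, so that $\tau$ takes values in ${\cal M}_k$. The normalized trace of ${\cal M}_k$ is written $\tr$.

Let $x=x^*\in{\cal N}\supset{\cal C}$. For $z,R\in{\cal M}_k\otimes{\cal C}$ with $z$ small, put
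\begin{equation}\label{eq:GY}
x^\circ=x-R,\qquad G=z(1-x^\circ z)^{-1},\qquad Y=(1-x^\circ z)^{-1}x^\circ .
\end{equation}
Then $G=z+zYz$, $Y=x^\circ+x^\circ Gx^\circ$ and $(1-x^\circ z)^{-1}=1+x^\circ G$. At $z=0$ the equation $E(Y)=0$ has the unique solution $R=E(x)$. By the implicit function theorem it determines a unique holomorphic germ $R=R_x(z)$. From now on $x^\circ$, $G=G_x$ and $Y=Y_x$ refer to this solution, unless stated otherwise. For invertible $z$ the equation says
$$
G=(z^{-1}+R-x)^{-1},\qquad E(G)=z,
$$
so $R_x$ is Voiculescu's operator-valued $R$-transform \cite{V95}. If $\|x\|\le1$ and $\|z\|\le1/100$, then $R\mapsto E(x+x^\circ Gx^\circ)$ is a contraction of the ball $\|R\|\le2$. Hence, whatever ${\cal C}$ is,
\begin{equation}\label{eq:uniform}
R_x\text{ is holomorphic on }\|z\|<1/100,\quad\text{with }\|R_x\|\le2\text{ and }\|G_x\|\le1/97 .
\end{equation}

Define the {\it potential}
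$$
\Phi_x(z)=\tr\tau\big(R_xz-\log(1-x^\circ z)\big).
$$
Its differential is $\tr\tau\big(R\,dz+Y\,dz+dR\,(z-G)\big)$. Therefore
\begin{equation}\label{eq:grad}
\Phi_x(0)=0,\qquad \Phi_x'(z)[c]=\tr\tau(R_x(z)c).
\end{equation}
By uniqueness, $R_x(z^*)=R_x(z)^*$, $G_x(z^*)=G_x(z)^*$ and $\Phi_x(z^*)=\overline{\Phi_x(z)}$.

We also need two operators on ${\cal M}_k\otimes{\cal C}$:
\begin{equation}\label{eq:QI}
{\cal Q}(c)=E(YcY),\qquad {\cal I}(c)=E\big((1+Yz)c(1+zY)\big).
\end{equation}
In \eqref{eq:GY} we have $dY=Y\,dz\,Y-(1+Yz)\,dR\,(1+zY)$. Since $E(Y)=0$, we get ${\cal I}\circ R_x'={\cal Q}$ and ${\cal I}(c)=c+{\cal Q}(zcz)$. Thus
\begin{equation}\label{eq:Iinv}
R_x'={\cal I}^{-1}{\cal Q},\qquad {\cal I}^{-1}(c)=c-R_x'[zcz].
\end{equation}

\subsection{Adding a semicircular element}

Let ${\cal C}\subset{\cal P}$ and ${\cal F}=\bigoplus_{m\ge1}L^2({\cal P})^{\otimes m}$, with ${\cal P}$ acting on the first leg. Put $\ell\xi=1\otimes\xi$, so that $\ell^*s\ell=\tau(s)$ for $s\in{\cal P}$. Then $S=\ell+\ell^*$ is a standard semicircular element free from ${\cal P}$, the algebra ${\cal N}=C^*({\cal P},S)$ is their reduced free product, and $L^2({\cal N})={\cal F}$; see \cite{Sh99}. The Wick words are
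\begin{equation}\label{eq:wick}
W(s_1\otimes\cdots\otimes s_m)=\sum_{j=1}^m(s_1\ell\cdots s_{j-1}\ell)\,s_j\,(\ell^*s_{j+1}\cdots\ell^*s_m).
\end{equation}
The vector of ${\cal F}$ corresponding to $W(\xi)$ is $\xi$. The recursion
\begin{equation}\label{eq:rec}
W(s_1\otimes\cdots\otimes s_m)=s_1S\,W(s_2\otimes\cdots\otimes s_m)-s_1\tau(s_2)W(s_3\otimes\cdots\otimes s_m),
\end{equation}
with $W(s)=s$ and the empty word equal to $1$, shows that $W(\xi)\in{\cal N}$.

The map $s_1\otimes\cdots\otimes s_j\mapsto s_1\ell\cdots s_j\ell$ sends an orthonormal basis of $L^2({\cal P})^{\otimes j}$ to isometries with orthogonal ranges. In particular, it is isometric from the Hilbert norm to the operator norm. By taking adjoints, so is $s_1\otimes\cdots\otimes s_j\mapsto\ell^*s_1\cdots\ell^*s_j$. Suppose that $H\subset{\cal P}$ is a subspace on which $\|s\|\le\varrho\|s\|_2$. Expanding the outer legs of each term of \eqref{eq:wick} in orthonormal bases, and bounding the norm of an operator matrix by the $\ell^2$-norm of the norms of its entries, we get
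\begin{equation}\label{eq:haag}
\|W(\xi)\|\le m\varrho\|\xi\|\qquad(\xi\in H^{\otimes m}).
\end{equation}

In tensor products such as $G^{\otimes m}$ below, the ${\cal M}_k$-legs are multiplied and the second legs are tensored.

\begin{lem}\label{lem:noise}
For $x=x^*\in{\cal P}$ and $t\in\mathbb R$,
$$
R_{x+tS}=R_x+t^2\tau(z),\quad \Phi_{x+tS}=\Phi_x+\frac{t^2}2\tr\tau(z)^2,\quad G_{x+tS}=\sum_{m\ge1}t^{m-1}W(G_x^{\otimes m}).
$$
\end{lem}
\begin{proof}
Let $z$ be small and invertible, and put $G=G_x$. Since $\ell^*G\ell=\tau(G)=\tau(z)$, we have
$$
(1-t\ell^*G)\,G^{-1}(1-tG\ell)=z^{-1}+R_x+t^2\tau(z)-x-tS .
$$
By \eqref{eq:wick}, the inverse of the left side is the stated series. Its expectation onto ${\cal P}$ is $G$, so its expectation onto ${\cal C}$ is $z$. This identifies $R_{x+tS}$ and $G_{x+tS}$. The formula for $\Phi$ follows from \eqref{eq:grad}.
\end{proof}

\subsection{Enlarging the subalgebra}\label{sec:enlarge}

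Put ${\cal C}^+={\cal C}\otimes{\cal D}_2$ in the abelian case and ${\cal C}^+={\cal C}\otimes{\cal M}_2$ in the factor case. Let ${\cal N}={\cal P}*_{\cal C}{\cal C}^+$ be the reduced amalgamated free product. A {\it reduced word} is an alternating product of elements of ${\cal P}\cap\ker E$ and ${\cal C}^+\cap\ker E$. Objects defined over ${\cal C}^+$ carry a superscript $+$. The first identity below is a case of a result of \cite{NSS02}.

\begin{lem}\label{lem:enlarge}
Let $x=x^*\in{\cal P}$. For $z^+\in{\cal M}_k\otimes{\cal C}^+$, put $z=E(z^+)$ and $\zeta=z^+-z$. Then
$$
R_x^+(z^+)=R_x(z),\quad \Phi_x^+(z^+)=\Phi_x(z),\quad Y^+=\sum_{m\ge0}Y(\zeta Y)^m,\quad E_{\cal P}(G^+)=G .
$$
\end{lem}
\begin{proof}
With $x^\circ=x-R_x(z)$ we have $1-x^\circ z^+=(1-x^\circ z)(1-Y\zeta)$. Hence $(1-x^\circ z^+)^{-1}x^\circ$ is the stated series. Its terms are reduced words beginning in ${\cal P}$, so its expectation onto ${\cal C}^+$ vanishes. This identifies $R^+_x$ and $Y^+$. The other formulas follow from \eqref{eq:grad} and $G^+=z^++z^+Y^+z^+$.
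\end{proof}

We recall two standard facts about reduced words. Let $w_i$ be reduced words of the same length and with last letter in the same algebra. Let $\xi_i$ lie in the span of ${\cal C}$ and the reduced words beginning in the other algebra. Then $\langle w_i\xi_i,w_j\xi_j\rangle=\tau(\xi_j^*E(w_j^*w_i)\xi_i)$. Expanding $E$ in a unitary orthonormal basis of ${\cal C}$ gives
\begin{equation}\label{eq:concat}
\Big\|\sum_iw_i\xi_i\Big\|_2\le\sqrt d\,\Big\|\sum_iw_i\otimes\xi_i\Big\| .
\end{equation}

Next let $c_1\cdots c_n$ be reduced, and let $\Pi_j$ be the projection of $L^2({\cal N})$ onto the words beginning in the algebra of $c_j$. Then $c_j(1-\Pi_j)=\Pi_jc_j(1-\Pi_j)$ and $\Pi_j\Pi_{j+1}=0$. Write $c_j=c_j(1-\Pi_j)+c_j\Pi_j$, and sort the terms of the product by the first occurrence of the second summand. As in \cite{RX06}, this gives
\begin{equation}\label{eq:RX}
c_1\cdots c_n=\sum_{j=1}^n\big[c_1\cdots c_{j-1}(1-\Pi_{j-1})\big]\,\tilde c_j\,\big[(1-\Pi_{j+1})c_{j+1}\cdots c_n\big].
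\end{equation}
Here $\tilde c_j=c_j\Pi_j$ for $j<n$, $\tilde c_n=c_n$, and empty brackets equal $1$. By \eqref{eq:concat}, each bracket is obtained from the word inside it by a linear map of norm at most $\sqrt d$ from the $L^2$-norm to the operator norm.

\subsection{Matrix models}

\begin{lem}\label{lem:model}
Let ${\cal N}$ be $C^*({\cal P},S)$ or ${\cal P}*_{\cal C}{\cal C}^+$. There are matrix algebras ${\cal P}_N\supset{\cal P}$ and a $*$-homomorphism ${\cal N}\to\prod{\cal P}_N/\bigoplus{\cal P}_N$, extending the inclusions of ${\cal P}$, such that $\tau(s_N)\to\tau(s)$ for every lift $(s_N)$ of every $s\in{\cal N}$. In the second case, the restriction to ${\cal C}^+$ lifts to embeddings ${\cal C}^+\subset{\cal P}_N$ extending that of ${\cal C}$.
\end{lem}
\begin{proof}
We use \cite[Theorems 1.3 and 1.4]{CM14}, the first of which is due to Male \cite{Mal12}. Let ${\cal P}_0$ be a matrix algebra, and take independent GUE matrices, or independent Haar unitaries, in ${\cal P}_0\otimes{\cal M}_N$. Almost surely, the traces and norms of all $*$-polynomials in them and ${\cal P}_0\otimes1$ converge to those of free semicircular elements, or free Haar unitaries, that are free from ${\cal P}_0$. Taking $N$ along powers of two, we obtain the first case.

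For the second, write ${\cal P}\otimes{\cal M}_2={\cal M}_n\otimes{\cal P}_0$, with ${\cal C}$ equal to ${\cal D}_n\otimes1$ or ${\cal M}_n\otimes1$. Let $p_i$ be the minimal central projections of ${\cal C}$. Put $U=\sum p_i\otimes w_i$, where the $w_i$ are free Haar unitaries, free from ${\cal P}_0$. Then $U$ commutes with ${\cal C}$.

Consider a product of elements of ${\cal P}\otimes{\cal M}_2$ separated by $U$ and $U^*$ alternately, in which the inner elements lie in $\ker E$. In its matrix entries, any letter of ${\cal P}_0$ standing between $w_i^{\pm1}$ and $w_i^{\mp1}$ has trace zero. So these entries have trace zero. Hence ${\cal P}$ and $U{\cal C}^+U^*$ are free over ${\cal C}$, and they generate a copy of ${\cal N}$ because the trace is faithful. Now replace the $w_i$ by random unitaries.
\end{proof}


\section{Norms on holomorphic germs}\label{sec3}

In this section and the next, $C$ denotes a large constant depending only on $k$ and $d$, whose value may change from one occurrence to another.

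For a Banach space $V$, a {\it $V$-valued germ} is a germ at $z=0$ of a holomorphic map ${\cal M}_k\otimes{\cal C}\to{\cal M}_k\otimes V$. It is called {\it scalar} if $V=\mathbb C$, so scalar germs take values in ${\cal M}_k$. The scalar germs that are polynomials of degree at most $q$ in the entries of $z$ form a space of dimension at most
\begin{equation}\label{eq:dim}
k^2(q+1)^{dk^2}.
\end{equation}

A {\it gauge} is a germ $\Gamma$ with values in a Hilbert space $H$ and with $\Gamma(0)=0$. For a germ $Z$ with values in a Hilbert space $H'$, put
$$
|Z|_\Gamma=\inf\Big\{\sum_{p\ge0}\|T_p\|\ :\ Z=\sum_{p\ge0}T_p\,\Gamma^{\otimes p},\quad T_p\colon H^{\otimes p}\to H'\text{ linear}\Big\}\in[0,\infty],
$$
where $\Gamma^{\otimes0}=I_k$. Give ${\cal M}_k\otimes H$ the norm $\|\xi\|_{\rm HS}=(\sum_{a,b}\|\xi_{ab}\|^2)^{1/2}$, which is submultiplicative for $\otimes$. On the component of $0$ in the set $\{\|\Gamma(z)\|_{\rm HS}<1\}$, the series converge and
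\begin{equation}\label{eq:eval}
\|Z(z)\|_{\rm HS}\le\sqrt k\,|Z|_\Gamma .
\end{equation}
Hence the germs with $|Z|_\Gamma<\infty$ form a Banach space. When $|\cdot|_\Gamma$ is applied to an ${\cal N}$-valued germ, or such a germ is used as a gauge, we regard it as $L^2({\cal N})$-valued.

\begin{lem}\label{lem:gauge}
Let $\Gamma$ and $\Gamma'$ be gauges.
\begin{enumerate}[\rm (1)]
\item $|\Gamma|_\Gamma\le1$, $|TZ|_\Gamma\le\|T\||Z|_\Gamma$ for linear $T$, and $|Z\otimes Z'|_\Gamma\le|Z|_\Gamma|Z'|_\Gamma$.
\item If $|\Gamma^{\otimes p}|_{\Gamma'}\le c$ for all $p\ge0$, then $|Z|_{\Gamma'}\le c|Z|_\Gamma$ for all $Z$. If $|\Gamma|_{\Gamma'}\le1$, one can take $c=1$.
\item If $|\Gamma'-\Gamma|_\Gamma\le1/8$, then $|\Gamma|_{2\Gamma'}\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (1) and (2) follow from the definition. For (3), write $\Gamma'=\Gamma+\Theta(\Gamma)$, where $\Theta(Z)=\sum_{p\ge1}T_pZ^{\otimes p}$ and $\sum\|T_p\|\le1/4$. The map $Z\mapsto\Gamma'-\Theta(Z)$ preserves the ball $|Z|_{2\Gamma'}\le3/4$ of germs vanishing at $0$. Its Lipschitz constant there is at most $\frac14\sup_pp(3/4)^{p-1}<1/2$, so it has a fixed point. The same estimate for $\|\cdot\|_{\rm HS}$ shows that small solutions are unique at each point $z$. Thus the fixed point is $\Gamma$.
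\end{proof}

Let $D\ge1$, and let $Z$ be a germ with values in any Banach space $V$. We define a projective norm and a weak norm by
$$
\|Z\|_{\Gamma,D}=\inf\sum_ne^{\deg(\phi_n)/D}\,|\phi_n|_\Gamma\,\|s_n\|,
\qquad
\|Z\|_{\Gamma,w}=\sup_{\psi\in V^*,\ \|\psi\|\le1}|\psi(Z)|_\Gamma .
$$
The infimum is over expansions $Z=\sum_n\phi_n\otimes s_n$ with $s_n\in V$ and with {\it polynomial} scalar germs $\phi_n$. Let ${\cal B}_{\Gamma,D}(V)$ be the Banach space of germs with $\|Z\|_{\Gamma,D}<\infty$. It is a Banach algebra if $V$ is one. For $V={\cal N}$ these two norms always refer to the operator norm of ${\cal N}$.

The following facts are immediate. We have $\|Z\|_{\Gamma,w}\le\|Z\|_{\Gamma,D}$, and the weak norm is unchanged when $V$ is isometrically enlarged. If $T$ maps a Hilbert space to $V$, then $\|TZ\|_{\Gamma,w}\le\|T\||Z|_\Gamma$. For ${\cal N}$-valued germs, $|ZZ'|_\Gamma$ and $|Z'Z|_\Gamma$ are at most $|Z|_\Gamma\|Z'\|_{\Gamma,D}$.

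Operator germs such as ${\cal Q}$, ${\cal I}$ and $R_x'$ are normed in the same way. We use expansions $c\mapsto\sum\phi_n\Lambda_n(c)\psi_n$ with $\Lambda_n\in{\rm End}({\cal C})$, at the cost $\sum e^{(\deg\phi_n+\deg\psi_n)/D}|\phi_n|_\Gamma|\psi_n|_\Gamma\|\Lambda_n\|$. The operator germs of finite norm form a Banach algebra acting on ${\cal B}_{\Gamma,D}({\cal C})$. The operator $c\mapsto E(ZcZ')$ has norm at most $\|Z\|_{\Gamma,D}\|Z'\|_{\Gamma,D}$.

The next lemma is where the polynomial growth \eqref{eq:dim} enters.

\begin{lem}\label{lem:rank}
\begin{enumerate}[\rm (1)]
\item Take an expansion of $Z$ of cost at most $M$ for $\|\cdot\|_{\Gamma,D}$. Write $Z=Z^\flat+Z^\sharp$, where $Z^\flat$ collects the terms of degree at most $q$. Then $\|Z^\sharp\|_{\Gamma,2D}\le Me^{-q/(2D)}$, and $Z^\flat=\sum_{i\le\nu}\phi_i\otimes s_i$ with
$$
\nu\le C(q+1)^C,\quad \deg\phi_i\le q,\quad|\phi_i|_\Gamma=1,\quad\|s_i\|\le\|Z\|_{\Gamma,w}+Me^{-q/D}.
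$$
\item Let $M\ge3$, $\mu\ge1$ and $0<\delta\le1$. Suppose that $\|Z_m\|_{\Gamma,D}\le M^m$ and $\|Z_m\|_{\Gamma,w}\le\mu e^{-\delta m}$ for all $m\ge1$. Then
$$
\|Z_m\|_{\Gamma,D'}\le\mu\,(D')^{C}e^{-\delta m/2},\qquad\text{where }D'=CD\delta^{-1}\log M .
$$
\end{enumerate}
\end{lem}
\begin{proof}
(1) The bound on $Z^\sharp$ is clear, and so is $\|Z^\sharp\|_{\Gamma,w}\le Me^{-q/D}$. Consider the space of polynomial scalar germs of degree at most $q$ with $|\phi|_\Gamma<\infty$. By Auerbach's lemma it has a basis $(\phi_i)$ such that the $\phi_i$ and the dual functionals all have norm one. The coefficients of $Z^\flat$ in this basis satisfy $\|s_i\|\le\|Z^\flat\|_{\Gamma,w}$, and their number is bounded by \eqref{eq:dim}.

(2) Apply (1) to $Z_m$ with $q=\lceil2Dm(\log M+\delta)\rceil$. This gives
$$
\|Z_m\|_{\Gamma,D'}\le C(q+1)^Ce^{q/D'}\mu e^{-\delta m}.
$$
By the choice of $D'$, we have $e^{q/D'}\le e^{\delta m/4}$ and $C(q+1)^C\le(D')^{C}e^{\delta m/4}$.
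\end{proof}

\begin{lem}\label{lem:IFT}
In this lemma all norms of germs are $\|\cdot\|_{\Gamma,D}$, and $M\ge2$. Let $x,h\in{\cal N}$ be self-adjoint.
\begin{enumerate}[\rm (1)]
\item Let $R_0$ be a ${\cal C}$-valued germ. Define $G_0,Y_0,{\cal Q}_0,{\cal I}_0$ by \eqref{eq:GY} and \eqref{eq:QI} with $R=R_0$. Suppose that $z$, $x-R_0$, $(1-(x-R_0)z)^{-1}$ and ${\cal I}_0^{-1}$ have norm at most $M$, and that $\theta=\|E(Y_0)\|\le M^{-C}$. Then $R_x$, $G_x$ and $R_x'$ are within $M^C\theta$ of $R_0$, $G_0$ and ${\cal I}_0^{-1}{\cal Q}_0$, respectively.
\item Suppose that $x$, $G_x$, $R_x$ and $R_x'$ have norm at most $M$, and that $\|h\|\le M^{-C}$. Then replacing $x$ by $x+h$ changes $G$, $R$ and $R'$ by at most $M^C\|h\|$. Moreover,
$$
\Phi_{x+h}=\Phi_x+\tr\tau(hG_x)+\tr\phi,\qquad|\phi|_\Gamma\le M^C\|h\|^2 .
$$
\end{enumerate}
\end{lem}
\begin{proof}
(1) By the Neumann series, the map $R\mapsto E(Y)$ defined by \eqref{eq:GY} is holomorphic and bounded by $M^C$ on the ball of radius $M^{-3}$ about $R_0$ in ${\cal B}_{\Gamma,D}({\cal C})$. Its derivative at $R_0$ is $-{\cal I}_0$. The contraction principle gives a zero within $M^C\theta$ of $R_0$. This zero takes the value $E(x)$ at $z=0$, so it is the germ $R_x$. The other estimates follow from Neumann series and \eqref{eq:Iinv}.

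(2) Apply (1) to $x+h$ with $R_0=R_x$ and with $M^C$ in place of $M$. The hypotheses follow from $z=E(G_x)$, \eqref{eq:Iinv} and Neumann series, and $\theta\le M^C\|h\|$. Put $\Delta=R_{x+h}-R_x$. Then
$$
1-(x+h)^\circ z=\big(1-(h-\Delta)G_x\big)(1-x^\circ z).
$$
Hence $\Phi_{x+h}-\Phi_x=\tr\tau\big(\Delta z-\log(1-(h-\Delta)G_x)\big)$. Expand the logarithm and use $\tau(\Delta G_x)=\tau(\Delta z)$.
\end{proof}


\section{The steps of the iteration}\label{sec4}

By Lemma~\ref{lem:noise}, a semicircular element of variance $v$ that is free from ${\cal C}$ has potential $\frac v2\tr\tau(z)^2$. We measure the distance from this potential as follows.

\begin{defn}\label{def:type}
Let $L\ge K\ge16$, $D\ge1$ and $\ep>0$. Let $x=x^*\in{\cal N}$ and $v\ge0$. The pair $(x,v)$ has {\it type $(K,D,L,\ep)$ over ${\cal C}$} if the following hold for the gauge $\Gamma=G_x/K$.
\begin{enumerate}[\rm (a)]
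\item $\|x\|$, $\|G_x\|_{\Gamma,D}$, $\|R_x\|_{\Gamma,D}$ and $\|R'_x\|_{\Gamma,D}$ are at most $L$.
\item $1-x^\circ z$ can be joined to $1$ by a path of invertible elements of ${\cal B}_{\Gamma,D}({\cal N})$ that equal $1$ at $z=0$.
\item $\Phi_x-\frac v2\tr\tau(z)^2=\tr\phi$ for a scalar germ $\phi$ with $|\phi|_\Gamma\le\ep$.
\end{enumerate}
\end{defn}

Condition (b) is equivalent to $1-x^\circ z$ being a finite product $\prod e^{b_i}$ with $b_i\in{\cal B}_{\Gamma,D}({\cal N})$ and $b_i(0)=0$. It is stable under small perturbations.

\subsection{Returning to matrices}

\begin{lem}\label{lem:transfer}
Let ${\cal N}$ be as in Lemma~\ref{lem:model}. Let $(x,v)$ have type $(K,D,L,\ep)$, with $K\ge64$, over ${\cal C}$ in the first case and over ${\cal C}^+$ in the second. If $(x_N)$ is a self-adjoint lift of $x$, then $(x_N,v)$ has type $(K/4,2D,2L,2\ep)$ over the same algebra for all large $N$.
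\end{lem}
\begin{proof}
We first keep the gauge $\Gamma=G_x/K$. Given an expansion $Z=\sum\phi_n\otimes s_n$ in ${\cal B}_{\Gamma,D}({\cal N})$, choose lifts with $\|s_{n,N}\|\le\|s_n\|$, and put $Z_N=\sum\phi_n\otimes s_{n,N}$.

If $Z=0$, then $\|Z_N\|_{\Gamma,2D}\to0$. Indeed, split the expansion as in Lemma~\ref{lem:rank}(1). The coefficients of $(Z_N)^\flat$ in the Auerbach basis are lifts of those of $Z^\flat$. So $\limsup_N\|Z_N\|_{\Gamma,2D}\le CM(q+1)^Ce^{-q/(2D)}$ for every $q$. It follows that, up to errors tending to zero in $\|\cdot\|_{\Gamma,2D}$, the lift $Z_N$ is independent of the choices and is multiplicative. By dominated convergence, it also respects $\tau$ and the conditional expectation.

Apply Lemma~\ref{lem:IFT}(1) to $x_N$ with $R_0=R_x$. The lift of $(1-x^\circ z)^{-1}$ is an asymptotic inverse of $1-(x_N-R_x)z$. Hence $E(Y_0)\to0$, ${\cal Q}_0\to{\cal Q}$ and ${\cal I}_0\to{\cal I}$. We conclude that
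$$
R_{x_N}\to R_x,\qquad R'_{x_N}\to R'_x,\qquad G_{x_N}-(G_x)_N\to0 .
$$

Write $1-x^\circ z=\prod e^{b_i}$. Subtracting constant terms, we may expand each $b_i$ with coefficients vanishing at $0$. Then $1-x_N^\circ z$ is the product of $\prod e^{b_{i,N}}$ and a factor that tends to $1$ and equals $1$ at $z=0$. This gives (b). Since $\tr\tau\log$ is additive near the identity, it also gives $\Phi_{x_N}-\Phi_x=\tr\phi_N$ with $|\phi_N|_\Gamma\to0$.

It remains to change the gauge. Expand $G_x=\sum\phi_n\otimes s_n$, and choose $n_0$ with $\sum_{n>n_0}|\phi_n|_\Gamma\|s_n\|\le1$. On the span of $s_1,\dots,s_{n_0}$, lifting is asymptotically isometric for the $L^2$-norm. So there are linear maps $T_N\colon L^2({\cal P}_N)\to L^2({\cal N})$ with $\|T_N\|\le2$ and $T_Ns_{n,N}\to s_n$ for $n\le n_0$. For large $N$ we get $|T_NG_{x_N}-G_x|_\Gamma\le4\le K/8$. By Lemma~\ref{lem:gauge}, no norm increases when $\Gamma$ is replaced first by $2T_NG_{x_N}/K$ and then by $4G_{x_N}/K$.
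\end{proof}

\subsection{Correcting the error}

\begin{prop}\label{prop:correct}
Let $x\in{\cal P}$, and let $(x,v)$ have type $(K,D,L,\ep)$ over ${\cal C}$ with $\ep\le(DL)^{-C}$. Then there is a self-adjoint element $x_1$ of a matrix algebra containing ${\cal P}$ such that $\|x_1-x\|\le9/K$ and $(x_1,v+16/K^2)$ has type
$$
\big(2K,\ D(\log L)^C,\ L(D\log L)^C,\ \ep^{5/4}\big).
$$
\end{prop}
\begin{proof}
Put $t=4/K$, $G=G_x$, $y=tG$ and $X=G_{x+tS}$. The old gauge is $y/4$. As the new gauge we take $\Gamma=X/(16K)$.

{\bf Step 1: the resolvent after adding noise.}
By Lemma~\ref{lem:noise}, $tX=\bigoplus_{m\ge1}y^{\otimes m}$ as an ${\cal F}$-valued germ, and $|tX|_\Gamma\le64$. The germ $(tX)^{\otimes p}$ has $\binom{m-1}{p-1}$ orthogonal components equal to $y^{\otimes m}$. Averaging these components gives
\begin{equation}\label{eq:decay}
|y^{\otimes m}|_\Gamma\le64^p\binom{m-1}{p-1}^{-1/2}\qquad(1\le p\le m).
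\end{equation}
Taking $p=1$, we see from Lemma~\ref{lem:gauge}(2) that passing from the gauge $y/4$ or $y/2$ to $\Gamma$ increases norms by at most a constant factor. Taking $p-1=\lfloor(m-1)/128^2\rfloor$ and using $\binom ab\ge(a/b)^b$, we get $|y^{\otimes m}|_\Gamma\le Ce^{-\delta m}$ with an absolute constant $\delta>0$.

Consequently the $B({\cal F})$-valued germs $(y\ell)^j$ and $(\ell^*y)^j$ have weak norm at most $Ce^{-\delta j}$. Their $\|\cdot\|_{\Gamma,D}$-norms are at most $(CL)^j$. By Lemma~\ref{lem:rank}(2), their $\|\cdot\|_{\Gamma,D'}$-norms are at most $(D\log L)^Ce^{-\delta j/2}$, where $D'=CD\log L$. Therefore
$$
X_m:=t^{m-1}W(G^{\otimes m})=\sum_{j=0}^{m-1}(y\ell)^j\,G\,(\ell^*y)^{m-1-j}
$$
has weak norm at most $L(D\log L)^Ce^{-\delta m/4}$. As an ${\cal N}$-valued germ, it satisfies $\|X_m\|_{\Gamma,D}\le(CL)^m$ by \eqref{eq:rec}. A second application of Lemma~\ref{lem:rank}(2), with a larger constant in $D'$, yields
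\begin{equation}\label{eq:linear}
\sum_{m\ge1}\|X_m\|_{\Gamma,D'}\le L(D\log L)^C .
\end{equation}
The convergence of the iteration will depend on $L$ occurring here only to the first power, up to logarithms.

By Lemma~\ref{lem:noise}, $R_{x+tS}$ and its derivative have norm at most $CL$. For $0\le t'\le t$, \eqref{eq:linear} shows that $G_{x+t'S}\in{\cal B}_{\Gamma,D'}({\cal N})$. Thus $1-(x+t'S)^\circ z$ is invertible in this algebra, and (b) holds for $x+tS$.

{\bf Step 2: the linearized equation.}
Let $\phi$ be as in (c). Its constant term is a multiple of $I_k$ with trace zero, so
$$
\phi=\sum_{m\ge1}K^{-m}\langle G^{\otimes m},\xi_m\rangle,\qquad\xi_m\in L^2({\cal P})^{\otimes m},\quad\sum_m\|\xi_m\|\le2\ep .
$$
We will cancel $\phi$ by Wick words. To control their operator norms, we first restrict the letters to a suitable subspace. Put $\theta=\ep^{1/3}$, and let $B$ stand for any quantity bounded by $(DL\log(1/\ep))^C$.

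Apply Lemma~\ref{lem:rank}(1) to $G$, in the gauge $y/4$, with $q=\lceil2D\log(1/\theta)\rceil$. We obtain $G=\sum_{i\le\nu}\phi_i\otimes s_i+G^\sharp$, where
$$
\nu\le B,\qquad|\phi_i|_{y/4}=1,\qquad\|s_i\|\le3L,\qquad|G^\sharp|_{y/4}\le2L\theta .
$$
Let $J\colon\mathbb C^\nu\to L^2({\cal P})$ send the $i$-th basis vector to $s_i$. Let $\Pi$ be the spectral projection of $JJ^*$ for $[\theta^2,\infty)$. Every $s$ in the range of $\Pi$ equals $Jc$ for some $c$ with $\|c\|\le\|s\|_2/\theta$, so $\|s\|\le B\theta^{-1}\|s\|_2$. Also $\|(1-\Pi)s_i\|_2\le\theta$, so $|G-\Pi G|_{y/4}\le B\theta$.

Define
$$
h_0=\sum_{m\ge1}K^{-m}t^{1-m}\,W(\Pi^{\otimes m}\xi_m)^*,\qquad h=-\tfrac12(h_0+h_0^*).
$$
Since $Kt=4$, \eqref{eq:haag} gives $\|h\|\le B\ep^{2/3}$. By Lemma~\ref{lem:noise},
$$
\chi:=\phi-\tau(h_0X)=\sum_{m\ge1}K^{-m}\big\langle G^{\otimes m}-(\Pi G)^{\otimes m},\xi_m\big\rangle .
$$
In the gauge $y/2$, both $G$ and $\Pi G$ have norm at most $K/2$. Telescoping the differences, we find
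$$
|\chi|_{y/2}\le B\theta\sum_mm2^{1-m}\|\xi_m\|\le B\ep^{4/3}.
$$
The germ $\chi^\dagger(z)=\chi(z^*)^*$ has the same norm, because $G(z^*)^*=G(z)$. Since $\tr\phi^\dagger=\tr\phi$, we have
\begin{equation}\label{eq:cancel}
\tr\phi+\tr\tau(hX)=\tfrac12\tr(\chi+\chi^\dagger),\qquad|\chi+\chi^\dagger|_\Gamma\le B\ep^{4/3}.
\end{equation}

{\bf Step 3: the new element.}
Put $x'=x+tS+h$. Apply Lemma~\ref{lem:IFT}(2) to $x+tS$, in the norm $\|\cdot\|_{\Gamma,D'}$. Adding $h$ changes $G$, $R$ and $R'$ by at most $B\ep^{2/3}$, and it preserves (b). By Lemma~\ref{lem:noise} and \eqref{eq:cancel},
$$
\Phi_{x'}-\frac{v+t^2}2\tr\tau(z)^2=\tr\phi',\qquad|\phi'|_\Gamma\le B\ep^{4/3}.
$$
If the constant in the hypothesis $\ep\le(DL)^{-C}$ is large enough, then $B\ep^{4/3}\le\frac12\ep^{5/4}$ and $B\ep^{2/3}\le1/K$. By Lemma~\ref{lem:gauge}(3), we may then replace $\Gamma$ by $G_{x'}/(8K)$ without increasing norms. So $(x',v+t^2)$ has type $(8K,D',L(D\log L)^C,\frac12\ep^{5/4})$, and $\|x'-x\|\le9/K$.

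Finally, lift $x'-x$ to self-adjoint matrices of no larger norm, and apply Lemma~\ref{lem:transfer}.
\end{proof}

\begin{cor}\label{cor:iterate}
There is a constant $C_0=C_0(k,d)$ with the following property. If $x\in{\cal P}$ and $(x,v)$ has type $(K,D,L,\ep)$ with $\ep\le(DL)^{-C_0}$, then Proposition~\ref{prop:correct} can be applied indefinitely. The resulting types $(2^jK,D_j,L_j,\ep_j)$ satisfy
$$
\frac{\log(1/\ep_j)}{\log(D_jL_j)}\longrightarrow\infty .
$$
\end{cor}
\begin{proof}
Put $\lambda=\log(DL)$ and $u_j=\log L_j$. The sequence $u_j$ increases, so the recursions give $\log D_j\le\lambda+Cj\log u_j$ and $u_j\le C(j+1)\lambda+C(j+1)^2\log u_j$. Since $\log u_j\le\sqrt{u_j}$, it follows that $\log(D_jL_j)\le C\lambda(j+1)^5$. On the other hand, $\log(1/\ep_j)\ge(5/4)^jC_0\lambda$. For $C_0$ large, the hypothesis of the proposition therefore holds at every step.
\end{proof}

\subsection{Refining the subalgebra}

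\begin{prop}\label{prop:refine}
Let $x\in{\cal P}$, and let $(x,v)$ have type $(K,D,L,\ep)$ over ${\cal C}$ with $K\ge64$. Then the inclusion of ${\cal C}$ extends to an embedding of ${\cal C}^+$ in a matrix algebra containing ${\cal P}$, with the following properties.
\begin{enumerate}[\rm (1)]
\item $(x,v)$ has type $(K/4,(DL)^C,(DL)^C,2\ep)$ over ${\cal C}^+$.
\item The symmetry $u=1\otimes{\rm diag}(1,-1)\in{\cal C}^+$, which commutes with ${\cal C}$, satisfies $|\tau(s^*usu)|\le\frac12\|s\|_2^2$ for all $s\in{\cal P}$ with $E(s)=0$.
\end{enumerate}
\end{prop}
\begin{proof}
We work in ${\cal N}={\cal P}*_{\cal C}{\cal C}^+$ with the notation of Lemma~\ref{lem:enlarge}, and use the gauge $\Gamma=G^+/K$. Germs in $z$ are regarded as germs in $z^+$. Their norms do not increase, because $G=E_{\cal P}(G^+)$. In particular, $\|Y\|_{\Gamma,D}\le L^C$, and $R_x^+$ and its derivative have norm at most $L$. Condition (c) is inherited. The coordinates of $z^+=E_{{\cal C}^+}(G^+)$ are linear functionals of $G^+$, so $z^+$ and $\zeta$ have $\|\cdot\|_{\Gamma,D}$-norm at most $CK$.

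Put $Z_m=\zeta(Y\zeta)^m$. The sum $Z=\bigoplus_{m\ge0}Z_m$ is the orthogonal projection of $G^+$ onto the reduced words that begin and end in ${\cal C}^+$. Hence $|Z|_\Gamma\le K$. Consider $Z\otimes Y\otimes Z\otimes\cdots\otimes Y\otimes Z$, with $p$ copies of $Z$. It has $\binom m{p-1}$ orthogonal components that multiplication sends to $Z_m$. Averaging them and using \eqref{eq:concat} at each of the $2(p-1)$ junctions, we get
$$
|Z_m|_\Gamma\le K\beta^{p-1}\binom m{p-1}^{-1/2},\qquad\beta=dKL^C .
$$
The choice $p-1=\lfloor m/(2\beta)^2\rfloor$ gives $|Z_m|_\Gamma\le2Ke^{-2\delta m}$ with $\delta=L^{-C}$. Multiplying by $Y$ at the ends if necessary, we see that every alternating product of $j$ factors $Y$ and $\zeta$ has $|\cdot|_\Gamma$-norm at most $L^Ce^{-\delta j}$.

Now apply \eqref{eq:RX} to $Y(\zeta Y)^m$. A bracket with $j\ge1$ letters has weak norm at most $L^Ce^{-\delta j}$ and $\|\cdot\|_{\Gamma,D}$-norm at most $L^{Cj}$. By Lemma~\ref{lem:rank}(2), its $\|\cdot\|_{\Gamma,D'}$-norm is at most $(DL)^Ce^{-\delta j/2}$, where $D'=DL^C$. Hence $Y(\zeta Y)^m$ has weak norm at most $(DL)^Ce^{-\delta m/2}$. Applying the lemma again, this time to ${\cal N}$-valued germs, we obtain
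$$
\sum_{m\ge0}\|Y(\zeta Y)^m\|_{\Gamma,D'}\le(DL)^C .
$$
This bounds $Y^+$, and hence $G^+$. It also shows that $(1-x^\circ z)(1-tY\zeta)$ is invertible for $0\le t\le1$, which gives (b).

Part (1) now follows from Lemma~\ref{lem:transfer}, with the constant lift $x_N=x$. In ${\cal N}$ we have $\tau(s^*usu)=0$ for $s\in{\cal P}\cap\ker E$, by freeness. Since ${\cal P}$ is finite-dimensional, (2) holds for all large $N$.
\end{proof}


\section{Free position in the hyperfinite factor}\label{sec5}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
We treat the abelian case and the factor case together.

{\bf Construction.}
Start with ${\cal C}={\cal P}=\mathbb C$, $x=0$ and $v=0$. Then $R_x=0$ and $G_x=z$. With $K_0=100k$, this pair has type $(K_0,1,3K_0,\ep)$ for every $\ep>0$. Choose $\ep$ so small that Corollary~\ref{cor:iterate} applies.

A {\it round} consists of at least three applications of Proposition~\ref{prop:correct}, followed by one application of Proposition~\ref{prop:refine}. Refinement changes $D$ and $L$ only polynomially, and it doubles $\ep$. So, by Corollary~\ref{cor:iterate}, we can make enough corrections that the hypothesis of that corollary holds again over ${\cal C}^+$ at the end of the round. We can therefore perform infinitely many rounds.

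Let ${\cal C}_j\subset{\cal P}_j$, $x_j$, $v_j$ and $\ep_j$ be the data after $j$ rounds. Then $\ep_j\to0$. Each round at least doubles $K$, so the sum of $1/K$ over all corrections is at most $4/K_0$. Hence $\|x_j\|\le1$, and $x_j$ converges in norm to an element $x$ of $\overline{\bigcup{\cal P}_j}\cong{\cal M}_{2^\infty}$. Also $v_j$ increases to a finite limit $v>0$. Let ${\cal A}$ be the weak closure of $\bigcup{\cal C}_j$ in ${\cal R}$.

{\bf Maximality.}
Let $y\in{\cal A}'\cap{\cal R}$, and put $y_j=E_{{\cal P}_j}(y)$ and $s_j=y_j-E_{{\cal C}_j}(y)$. Let $u\in{\cal C}_{j+1}$ be the symmetry given by Proposition~\ref{prop:refine}(2). It commutes with $y$ and with ${\cal C}_j$, so
$$
\|s_j\|_2\le\|us_ju-s_j\|_2=\|uy_ju-y_j\|_2\le2\|y-y_j\|_2\longrightarrow0 .
$$
Thus $y\in{\cal A}$. So ${\cal A}$ is a MASA in the abelian case and an irreducible subfactor in the factor case.

{\bf Moments.}
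Let $R_j$ and $\Phi_j$ be the $R$-transform and the potential of $x_j$ over ${\cal C}_j$. By \eqref{eq:uniform}, \eqref{eq:eval} and (c),
$$
\Big|\Phi_j(z)-\frac{v_j}2\tr\tau(z)^2\Big|\le\sqrt k\,\ep_j\qquad(\|z\|<1/100).
$$
Fix $i$, and fix $z\in{\cal M}_k\otimes{\cal C}_i$ with $\|z\|<1/200$. Cauchy's estimate and \eqref{eq:grad} give $\|R_j(z)-v_j\tau(z)\|_1\le200\sqrt k\,\ep_j$ for $j\ge i$. Since $\|R_j(z)\|\le2$, it follows that $R_j(z)\to v\tau(z)$ in $L^2$. Passing to the limit in $E_{{\cal C}_j}(G_{x_j})=z$, we get
\begin{equation}\label{eq:limit}
E_{\cal A}\big[c(1-xc)^{-1}\big]=z,\qquad\text{where }c=z\big(1+v\tau(z)z\big)^{-1}.
\end{equation}
By Lemma~\ref{lem:noise} applied to the element $0$, the $R$-transform of $s$ over every ${\cal C}_j$ is $v\tau(z)$. So \eqref{eq:limit} also holds with $s$ in place of $x$.

The map $z\mapsto c$ is locally invertible at $0$. Comparing homogeneous terms in $c$, and cancelling $c$ when it is invertible, we obtain
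$$
E_{\cal A}[(cx)^m]=E_{\cal A}[(cs)^m]
$$
for all $m$ and all $c\in{\cal M}_k\otimes{\cal C}_i$. By Kaplansky's density theorem, this extends to all $c\in{\cal M}_k\otimes{\cal A}$.

Finally, for small $a,b\in{\cal M}_k\otimes{\cal A}$ we have $(1-a-bx)^{-1}=(1-cx)^{-1}(1-a)^{-1}$ with $c=(1-a)^{-1}b$, and likewise for $s$. Apply $E_{\cal A}$ and compare homogeneous terms in $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $F$ has size $r$, then $(F-\lambda)^*(F-\lambda)$ becomes an expression of size $(r+1)^2$ after padding with zero blocks and factors equal to $1$. So (2) follows from (1) for this larger size, which also implies (1) for size $r$. In a tracial von Neumann algebra, the distributions of the operators $|F-\lambda|$ determine the norm, spectrum and Brown measure of $F$. It therefore suffices to prove (1) for an arbitrary $r$.

Take ${\cal A}$, $x$ and $s$ from Theorem~\ref{thm:semi} with $k=7r^3$. Put $u_t(x)=(1+tx)(1-tx)^{-1}$. For $t\in{\rm i}\mathbb R$ this is unitary, with inverse $u_{-t}(x)$. The trace of $u_{{\rm i}\theta}(s)$ is real, and it moves continuously from $1$ to $-1$ as $\theta$ goes from $0$ to $\infty$. Fix $\theta$ for which it vanishes. Choose orthonormal unitaries $w_1,w_2,\ldots\in\bigcup{\cal C}_j$, and set
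$$
U_n=w_nu_{{\rm i}\theta}(x),\qquad V_n=w_nu_{{\rm i}\theta}(s).
$$
The algebras $V_n{\cal A}V_n^*$ are free. Indeed, $u_{{\rm i}\theta}(s)$ has trace zero and is free from ${\cal A}$, and $\tau(w_n^*w_{n'})=0$ for $n\ne n'$. So $F_*$ has the same moments as the operator obtained from $F$ by replacing $x$ with $s$.

Each factor of $F$ has the form $w_nu_{{\rm i}\theta}(x)\,a\,u_{-{\rm i}\theta}(x)w_n^*$ with $a\in{\cal A}$. Thus $F=F_{{\rm i}\theta}(x)$, where $F_t(x)$ is a sum of $r$ words of length $5r$ in $u_t(x)$, $u_{-t}(x)$ and elements of ${\cal M}_r\otimes{\cal A}$.

We linearize $F_t$ with a directed graph. Take a root $o$ and $r$ cycles of length $5r$ through $o$. Label the edges of each cycle by the letters of one word, and multiply the first label by a variable $\lambda$. Now use
$$
u_{\pm t}(x)=1+2\sum_{m\ge1}(\pm tx)^m .
$$
Replace each edge labelled $u_{\pm t}(x)$ by an edge labelled $1$ and a parallel path through a new vertex. The two edges of this path are labelled $2$ and $\pm tx$, and the new vertex carries a loop labelled $\pm tx$.

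The graph has at most $7r^2$ vertices. After padding with zeros, its adjacency matrix has the form $a+bx$, where $a,b\in{\cal M}_k\otimes{\cal A}$ depend polynomially on $\lambda$ and $t$. Every cycle carries a factor $\lambda$ or $t$. Hence, as formal power series in $\lambda$ and $t$,
$$
\sum_{m\ge0}\big[(a+bx)^m\big]_{oo}=\sum_{m\ge0}\lambda^mF_t(x)^m ,
$$
and the same holds for $s$. By Theorem~\ref{thm:semi}, the functions $\tau(F_t(x)^m)$ and $\tau(F_t(s)^m)$ have the same Taylor series at $t=0$. Both are holomorphic near ${\rm i}\mathbb R$, so they agree at $t={\rm i}\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Apply the abelian case of Theorem~\ref{thm:main} with size $(2d+1)^r$, which bounds the number of words of length at most $r$. The norm closure of $\bigcup{\cal C}_j$ is $C(\{0,1\}^{\mathbb N})$, with the trace given by the uniform measure. It contains the Haar unitary $g(\omega)=\exp(2\pi{\rm i}\sum_{j\ge1}2^{-j}\omega_j)$. Let $\pi$ send the $n$-th generator to $U_ngU_n^*\in{\cal M}_{2^\infty}$. The corresponding elements of the free product are free Haar unitaries, so $\pi(f)_*$ has the same $*$-distribution as the image of $f$ in the regular representation.
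\end{proof}

\end{document}
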